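# The Complexity of Looping Plans over Every Finite Set of Probabilistic Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a plan in a succinct probabilistic domain is PP-complete if the plan is acyclic and PSPACE-complete if it can loop. We determine which operators cause this jump. For every finite library of operators on finite-valued variables, evaluating a looping plan is in P, or is equivalent to PP under randomized Turing reductions, or is PSPACE-complete. The first two cases cover the libraries that, after a change of basis, commute up to terms that lower an additive rank. All other libraries fall in the third case, and the criterion is decidable. The same criterion governs the existence of small plans. For libraries that can observe variables, we also prove a dichotomy for approximate evaluation.

## 1 INTRODUCTION

A planner in a large probabilistic domain can only hope to produce plans small enough to write down. Goldsmith, Littman, and Mundhenk (1997) determined the cost of working with such plans (see also Littman, Goldsmith, & Mundhenk 1998). In succinct domains, evaluating an acyclic plan is PP-complete and finding one is NP$^{\text{PP}}$-complete. Once plans can loop, both problems are PSPACE-complete. They proposed NP$^{\text{PP}}$ as the target for algorithm design.

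Their hardness proof for loops packs a Turing machine into a single action. It therefore does not tell the designer of a particular set of operators whether loops are hard for that set, or whether the counting methods suited to acyclic plans can handle them.

This paper answers that question for every finite set of operators, with arbitrary conditions, random effects, and sensing. Both sides of the boundary are broad. Loops can be replaced by counting for all delete-free operators, and also for operators that set, clear, and flip bits unconditionally, although these can run through exponentially many states. On the other side, the single operator that swaps two bits makes loops PSPACE-complete, even though it senses nothing. So do the two operators in the sand-castle example of Goldsmith, Littman, and Mundhenk.

The classification is in the spirit of Schaefer (1978) and of Bylander's (1994) study of deterministic operators. Noncommutativity is a known source of hardness, for example in permutation groups (Jerrum 1985; Barrington 1989). Triangular form is a known source of tractability, for matrix groups (König & Lohrey 2018) and for determinants over a fixed algebra (Bläser 2015). Liu and Meng (2026) give a dichotomy for exact amplitudes of loop-free quantum circuits. Our difficulty is that one library generates an infinite sequence of algebras of exponentially large matrices. We need both an algorithm for these algebras and a finite test that covers all of them. The test uses the link between tensor networks and orbit closures, developed for counting problems by Cai and Young (2025).

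### 1.1 REPRESENTING OPERATORS AND DOMAINS

Fix a set $D$ of $d$ values. An *operator* of arity $k$ is a finite family $(G_o)$ of nonnegative rational matrices, indexed by $D^k\times D^k$, whose sum is stochastic. Applied to $k$ distinct variables holding $s$, it changes them to $t$ and reports *outcome* $o$ with probability $G_o(s,t)$. Outcomes model sensing, as in Draper, Hanks, and Weld (1994). For example, the operator look reports the value of one variable and changes nothing.

A *library* $\Gamma$ is a finite set of operators, and the matrices $G_o$ are its *gates*. A *placement* of a gate on $n$ variables is the $D^n\times D^n$ matrix that acts as the gate on a tuple of distinct variables and as the identity on the rest. Matrices act on row vectors.

A $\Gamma$-*domain* consists of the following explicitly listed data:

- $n$ variables over $D$, with initial values;
- a set of actions and a set of *locations*, one initial and some terminal;
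- for each nonterminal location and action, at most one operator application, followed by a rational distribution on the next location that may depend on the outcome;
- an *observation label* for each location;
- for each terminal location, a *goal test*, which is a Boolean formula in atoms $x_i=c$.

A run succeeds if it reaches a terminal location and passes the test there. Before that point, all access to the variables goes through $\Gamma$.

The empty library gives flat domains. A library that can look at, set, and clear bits can carry out each transition of a propositional domain in polynomially many steps. We classify all libraries, including these two extremes.

### 1.2 TYPES OF LIBRARIES

A library is *inert* if no operator can change a variable.

A *ranking* is a basis of $\mathbb C^D$ with an integer rank for each basis vector. The rank of a tensor product of basis vectors is the sum of their ranks. A gate *respects* the ranking if it maps each such product into the span of products of equal or lower rank. Its *level part* is obtained by deleting, in this basis, the entries that lower the rank.

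A library is *tame* if there is a ranking that all gates respect and for which any two placements of level parts commute. Otherwise it is *wild*. Inert libraries are tame, since their gates are diagonal.

### 1.3 EXAMPLE LIBRARIES

Delete-free Boolean operators are tame, whatever they test or report. In the standard basis, give false rank 1 and true rank 0. All level parts are then diagonal.

Operators that set, clear, or flip bits, choosing their effects and outcomes independently of the state, are also tame. Give $(1,1)$ rank 1 and $(1,-1)$ rank 0. Each map of one bit sends $(1,-1)$ to a multiple of itself, so the level parts are again diagonal.

Theorem 2.1 shows that the placements of a tame library are simultaneously triangularizable. The swap of two bits is therefore wild, because on three bits it generates a nonabelian finite group.

Consider finally dig-moat and erect-castle from the 1997 sand-castle domain, with no sensing. Neither destroys a castle, so both are block triangular. Their blocks on the two states without a castle are

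$$\begin{pmatrix}1/2&1/2\\0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}3/4&0\\1/4&1/4\end{pmatrix}.$$

The commutator of these blocks has determinant $1/64$. Commutators of triangular matrices are nilpotent, so this library is wild.

### 1.4 PLANS AND DECISION PROBLEMS

A *looping plan* is an explicit deterministic finite-state controller. Each plan step names an action, and the label of the resulting location determines the next step, if there is one. A plan is *acyclic* if its graph has no cycle, and *totally ordered* if it is a sequence of actions. Its *value* is the probability of success.

The library is fixed and is not part of the input. *Plan evaluation* asks whether a given plan has value at least a given rational $\theta$ in a given $\Gamma$-domain. *Plan existence* asks whether some plan of the required form has value at least $\theta$, subject to a size bound written in unary.

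### 1.5 COMPLEXITY AND ALGEBRA BACKGROUND

Reductions are polynomial-time many-one unless stated otherwise. The class BPP$^{\text{PP}}$ is randomized polynomial time with a PP oracle, or equivalently a #P oracle. In MA$^{\text{PP}}$ one guesses a witness and checks it by such a computation. Both classes lie in the counting hierarchy.

We use two standard problems about a 3-CNF formula $\phi$ and an integer $q\ge1$. Deciding whether $\phi$ has at least $q$ satisfying assignments is PP-complete. Deciding whether some setting of its first $p$ variables has at least $q$ satisfying extensions is NP$^{\text{PP}}$-complete. The latter follows from E-MAJSAT (Littman, Goldsmith, & Mundhenk 1998) by the usual count-preserving conversion to 3-CNF.

We also use a problem we call FRACSUM. The input is a circuit mapping each $y\in\{0,1\}^m$ to an integer $a_y$ and a positive integer $b_y$. The question is whether $\sum_y a_y/b_y\ge0$.

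The upper bounds of Goldsmith, Littman, and Mundhenk (1997) apply to every library, since our transition probabilities have a common denominator of polynomial length. Thus acyclic evaluation is in PP, acyclic existence is in NP$^{\text{PP}}$, and both looping problems are in PSPACE.

Let $\mathcal A$ be a unital algebra of matrices over an algebraically closed field of characteristic zero. Its *radical* is its largest nilpotent ideal. We need two classical facts (Pierce 1982; Radjavi & Rosenthal 2000).

- **(A1)** The following are equivalent: $\mathcal A$ is simultaneously triangularizable; every commutator lies in the radical; $\operatorname{Tr}(XYZ)=\operatorname{Tr}(YXZ)$ for all $X,Y,Z\in\mathcal A$.
- **(A2)** If these conditions fail, then $\mathcal A$ contains nonzero elements $E_{ab}$, for $a,b\in\{0,1\}$, with $E_{ab}E_{a'b'}=[b=a']E_{ab'}$. Indeed, the quotient by the radical has a full matrix algebra of size at least two as a factor, and Wedderburn's principal theorem lifts it to $\mathcal A$.

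We write $\mathcal A_n$ for the unital complex algebra generated by all placements on $n$ variables, and $\mathcal J_n$ for its radical. Conjugation by a permutation of the variables preserves $\mathcal A_n$, and hence $\mathcal J_n$.

### 1.6 SUMMARY OF RESULTS

**Theorem 1.1** *For every library, plan evaluation and plan existence have the complexity shown in Table 1. It is decidable which row applies.*

Table 1: Complexity by library. The acyclic columns also hold for totally ordered plans.

| library | acyclic evaluation | acyclic existence | looping evaluation | looping existence |
| --- | --- | --- | --- | --- |
| inert | in P | NP-complete | in P | NP-complete |
| tame, not inert | PP-complete | NP$^{\text{PP}}$-complete | equivalent to FRACSUM: PP-hard, in BPP$^{\text{PP}}$ | NP$^{\text{PP}}$-hard, in MA$^{\text{PP}}$ |
| wild | PP-complete | NP$^{\text{PP}}$-complete | PSPACE-complete | PSPACE-complete |

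Unless PSPACE collapses into the counting hierarchy, loops are therefore PSPACE-hard exactly for the wild libraries. Sections 2–4 prove the theorem, and Section 5 treats approximation.

## 2 RECOGNIZING TAME LIBRARIES

The group $\mathrm{GL}_d(\mathbb C)$ acts on a matrix of arity $k$ by $G\mapsto g^{\otimes k}G(g^{-1})^{\otimes k}$. It acts componentwise on tuples of such matrices, whose arities may differ. Orbit closures are the same in the Euclidean and Zariski topologies. We use three facts from invariant theory.

- **(I1)** For every tuple there is a one-parameter subgroup, equal to $\operatorname{diag}(z^{r_1},\dots,z^{r_d})$ in some basis with $r_i\in\mathbb Z$, under which the tuple converges as $z\to0$ to a tuple with closed orbit. This is the Hilbert–Mumford theorem in the form given by Birkes (1971) and Kempf (1978).
- **(I2)** Distinct closed orbits are separated by an invariant polynomial (Mumford, Fogarty, & Kirwan 1994).
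- **(I3)** The invariant polynomials are spanned by the constants and the functions $\operatorname{Tr}((X_1\otimes\dots\otimes X_j)\sigma)$. Here the $X_i$ are members of the tuple, with repetition allowed, and $\sigma$ permutes the tensor factors $\mathbb C^D$. This is Weyl's first fundamental theorem; see Cai and Young (2025, Theorem 3.4).

Let $\mathbf G$ be the tuple of all gates of $\Gamma$.

**Theorem 2.1** *The following conditions are equivalent, and it is decidable whether they hold.*

*(a) $\Gamma$ is tame.*

*(b) The orbit closure of $\mathbf G$ contains a tuple all of whose placements commute.*

*(c) $\mathcal A_n$ is simultaneously triangularizable for every $n$.*

**Proof** A ranking $r$ defines a one-parameter subgroup, which multiplies the entry from basis product $u$ to basis product $v$ by $z^{r(u)-r(v)}$. The limit of $\mathbf G$ as $z\to0$ exists exactly when all gates respect the ranking, and it is then the tuple of level parts. Hence (a) implies (b).

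The trace of a product of placements is an invariant polynomial in the tuple, so it is constant on the orbit closure. By the trace identity in (A1), condition (c) holds either for every tuple in the orbit closure or for none. Hence (b) implies (c).

Assume (c). By (I1), there is a ranking respected by all gates whose tuple of level parts $\bar{\mathbf G}$ has a closed orbit. This tuple also satisfies (c). Let $X$ be the commutator of two placements of members of $\bar{\mathbf G}$. We must show that $X=0$.

Compare the extended tuples $(\bar{\mathbf G},X)$ and $(\bar{\mathbf G},0)$. The second has a closed orbit. So does the first: the commutator is a continuous equivariant function of the tuple, and the orbit is the graph of that function over a closed set.

An invariant from (I3) that does not use the last member agrees on the two tuples. One that uses it vanishes on $(\bar{\mathbf G},0)$. On $(\bar{\mathbf G},X)$ it equals $\operatorname{Tr}(Y\sigma)$, where $Y$ is a product of placements and at least one commutator of placements. By (A1), $Y$ lies in the radical of the algebra generated by the placements of $\bar{\mathbf G}$. So do its conjugates by powers of $\sigma$. Therefore

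$$(Y\sigma)^h=Y\,(\sigma Y\sigma^{-1})\cdots(\sigma^{h-1}Y\sigma^{1-h})\,\sigma^h=0$$

for large $h$, and $\operatorname{Tr}(Y\sigma)=0$.

All invariants thus agree on the two tuples. By (I2) they have the same orbit, so $X=0$. This proves (a).

For decidability, let $k$ be the largest arity. Disjoint placements commute, and two overlapping placements involve at most $2k-1$ variables. Condition (b) therefore says that some tuple satisfies finitely many explicit polynomial equations and is arbitrarily close to tuples $g\cdot\mathbf G$. This is a first-order sentence over the reals, which is decidable (Tarski 1951). ∎

## 3 ACYCLIC PLANS

Without loops, the only distinction is whether the library can change anything.

**Theorem 3.1** *For an inert library and each form of plan, evaluation is in P and existence is NP-complete.*

**Proof** The variables are constant, so a domain and plan induce an explicit Markov chain. This gives both upper bounds. For hardness we use the construction of Papadimitriou and Tsitsiklis (1987). A domain with one observation label draws a random clause of a formula and reads the actions as a truth assignment. It succeeds if the clause is satisfied. Value 1 is attainable exactly when the formula is satisfiable. ∎

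For the other lower bounds we simulate arbitrary linear combinations of gates. The conversion of signed weights to probabilities follows an idea of Turakainen (1969).

Fix a number field $K$ with rational basis $\kappa_1=1,\kappa_2,\dots,\kappa_h$. Define the rational matrix $\rho(\gamma)$ by $\kappa_i\gamma=\sum_j\rho_{ij}(\gamma)\kappa_j$. The map $\rho$ is $\mathbb Q$-linear and multiplicative, and $\rho_{11}(\gamma)=\gamma$ for rational $\gamma$.

A *signed program* is a directed multigraph with a start node and an end node, where the end node has no outgoing edges. The *weight* of each edge is an explicit sum of terms $\gamma w$, where $\gamma\in K$ and $w$ is a possibly empty product of placements. The *mass* $\mu$ is the maximum, over nodes, of $\sum|\rho_{ij}(\gamma)|$, summed over all $i,j$ and all terms on outgoing edges.

Given assignments $s$ and $t$, let $W_\ell$ be the sum, over start-to-end paths with $\ell$ edges, of the $(s,t)$ entry of the product of the weights.

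**Lemma 3.1** *Suppose every $W_\ell$ is rational, and let $\varepsilon>0$ be rational with $\varepsilon\mu\le1/2$. In polynomial time one can construct a $\Gamma$-domain, with one action and one observation label, in which repeating the action succeeds with probability*

$$\frac12+\frac12\sum_\ell\varepsilon^\ell W_\ell .$$

**Proof** The variables $x$ start at $s$. The location records a node, an index $i$, and a sign $\sigma$, initially the start node, 1, and $+1$. To *abort* means to terminate with goal test true or false according to a fair coin.

At a node other than the end node, choose an outgoing edge, a term $\gamma w$ of its weight, and an index $j$, with probability $\varepsilon|\rho_{ij}(\gamma)|$. Abort with the remaining probability. For each placement in $w$, apply the corresponding operator, and abort unless it reports the outcome of that gate. Then move along the edge, set the index to $j$, and multiply $\sigma$ by the sign of $\rho_{ij}(\gamma)$. We insert idle steps so that all edges take the same time.

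At the end node, abort if the index is not 1. Otherwise call the run *complete* and toss a fair coin. If $\sigma=+1$, it chooses between the tests true and $x=t$. If $\sigma=-1$, it chooses between false and $x\ne t$.

Each round aborts with probability at least $1/2$, so the run ends almost surely. An aborted run succeeds with probability $1/2$, and a complete run with probability $\frac12+\frac12\sigma[x=t]$. Summing over paths, terms, and index sequences, the complete runs with $\ell$ edges contribute $\varepsilon^\ell\rho_{11}(W_\ell)=\varepsilon^\ell W_\ell$ to the expectation of $\sigma[x=t]$. The sums converge absolutely because their terms are signed probabilities of disjoint events. ∎

Below we divide the variables into equal blocks and write $X[i]$ for the matrix $X$ acting on block $i$.

**Theorem 3.2** *If $\Gamma$ is not inert, then for acyclic and totally ordered plans, evaluation is PP-complete and existence is* NP$^{\text{PP}}$*-complete. Existence of looping plans is* NP$^{\text{PP}}$*-hard.*

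**Proof** Some operator has a stochastic sum $P\ne I$. Let $E_1=\lim_j\frac1j\sum_{i<j}P^i$. This matrix is stochastic and idempotent, and $PE_1=E_1$. It is also a rational polynomial in $P$: the minimal polynomial of $P$ is $(z-1)f(z)$ with $f(1)\ne0$, and $E_1=f(P)/f(1)$.

If $E_1$ were diagonal, it would equal $I$, forcing $P=I$. So $c=E_1(s_0,t_0)>0$ for some $s_0\ne t_0$. Put $E_0=I-E_1$, $F_1=E_1/c$, and $F_0=-E_0/c$. Then

$$F_aE_b=[a=b]F_a,\qquad F_a(s_0,t_0)=1.\tag{1}$$

Given a 3-CNF formula $\phi(y_1,\dots,y_N)$, use $N$ blocks. Let $s$ and $t$ repeat $s_0$ and $t_0$ in every block. The signed program, over $K=\mathbb Q$, is a single path. Its first $N$ edges have weights $(F_0+F_1)[i]$. Each clause then contributes an edge of weight $I-\prod E_b[i]$, where the product ranges over the settings $y_i=b$ that falsify its literals.

The first $N$ weights multiply to $\sum_y\bigotimes_iF_{y_i}$. By (1), each later $E_b[i]$ acts on the term for $y$ as the scalar $[y_i=b]$. If the path has $\ell$ edges, then $W_\ell$ is the number of satisfying assignments. Lemma 3.1 with $\theta=\frac12+\frac12\varepsilon^\ell q$ proves PP-hardness. All runs have polynomial length, so a totally ordered plan suffices.

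For existence, introduce two actions, 0 and 1. For $i\le p$, the action $a$ taken when a term of edge $i$ is drawn sets that edge's weight to $F_a[i]$. Actions are otherwise ignored, and $\varepsilon$ is chosen small enough for all choices.

With one observation label, any plan issues a fixed sequence of actions, and all unaborted runs reach edge $i$ at the same time. A sufficiently long sequence thus fixes $y_1,\dots,y_p$. It reaches $\theta$ exactly when that setting has at least $q$ satisfying extensions. Under a shorter sequence only aborted runs can succeed, so the value is at most $1/2<\theta$. Taking the length of a complete run as the size bound finishes the reduction. ∎

## 4 LOOPING PLANS

A wild library need not be able to read a bit. We show that signed combinations of its gates nevertheless behave as a perfect memory cell.

**Theorem 4.1** *If $\Gamma$ is wild, then evaluation and existence of looping plans are PSPACE-complete.*

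**Proof** By Theorem 2.1, the trace identity in (A1) fails for products of placements on some fixed number $m$ of variables. Apply (A2) over the algebraic numbers. We obtain elements $E_{ab}$ that are linear combinations of such products, with coefficients in a fixed number field $K$. Choose $s_0,t_0\in D^m$ with $c=E_{00}(s_0,t_0)\ne0$.

An instance of a PSPACE problem can be converted in polynomial time to a deterministic machine with polynomially many control states and $N$ binary tape cells. We may assume the tape is all zero at the start and upon acceptance. Use one block of $m$ variables per cell, and let $s$ and $t$ repeat $s_0$ and $t_0$.

The signed program begins with a path of weights $-I,\ c^{-1}E_{00}[1],\ \dots,\ c^{-1}E_{00}[N]$. Its remaining nodes are the pairs of a control state and a head position. The path leads to the initial pair, and the accepting pairs are merged into the end node. A transition that reads $a$ and writes $b$ in cell $i$ becomes an edge of weight $E_{ab}[i]$.

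By the multiplication rule in (A2), a path has product zero unless every read agrees with the current contents of the cell. Only the actual computation can therefore contribute. If it accepts, its product is $-c^{-N}E_{00}^{\otimes N}$, whose $(s,t)$ entry is $-1$. Otherwise every $W_\ell$ is zero.

By Lemma 3.1, the one-step looping plan has value at least $1/2$ exactly when the machine does not accept. Since PSPACE is closed under complement, evaluation is PSPACE-hard. The domain has one action, so no other plan does better, and existence is PSPACE-hard as well. ∎

For tame libraries, triangular form alone does not give an algorithm. A triangular matrix of exponential size can encode an exponentially long computation. The symmetry among the variables rules this out.

**Lemma 4.1** *For every library, $\mathcal J_n^{L}=0$, where $L=(n+1)^{d^2}$.*

**Proof** Let $U_0=\mathbb C^{D^n}$, and let $U_{i+1}$ be the span of $U_i\mathcal J_n$. Since $\mathcal J_n$ is nilpotent, these spaces decrease strictly until they reach zero. Each is invariant under the symmetric group permuting the variables. The number of strict steps is thus at most the number of irreducible summands of $U_0$ under that group.

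This number is at most the dimension of the space of matrices commuting with the group, because the projections onto the summands are linearly independent members of that space. The dimension equals the number of orbits on $D^n\times D^n$. An orbit is determined by how often each of the $d^2$ pairs of values occurs, so there are at most $L$ orbits. ∎

**Theorem 4.2** *If $\Gamma$ is tame and not inert, then evaluation of looping plans is equivalent to FRACSUM.*

**Proof** We first reduce evaluation to FRACSUM. A *control state* consists of a location together with a plan step or a mark that the plan has ended. The transition matrix of the run is

$$T=\sum_e C_e\otimes G_e .$$

Here $G_e$ ranges over the identity and the polynomially many placements used by the domain. Each $C_e$ is an explicit rational matrix on control states, with zero rows where the run is over.

Let $\alpha$ and $\beta$ be the indicator vectors of the initial state and the successful terminal states. The value is $v=\sum_j\alpha T^j\beta$. By monotone convergence, the rational function $v(z)=\alpha(I-zT)^{-1}\beta$ tends to $v$ as $z$ increases to 1. Thus $v$ is the constant coefficient of its Laurent expansion at $z=1$.

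Let $\Lambda$ consist of 1 and all eigenvalues of all gates, and let $K=\mathbb Q(\Lambda)$. Both depend only on $\Gamma$. For $\lambda\in\Lambda$, let $p_\lambda$ be the interpolation polynomial that is 1 at $\lambda$ and 0 on the rest of $\Lambda$. Define

$$Y=\sum_{\chi}\Big(I-z\sum_e\chi(e)C_e\Big)^{-1}\otimes\prod_e p_{\chi(e)}(G_e),\qquad Z=I-(I-zT)Y.$$

The sum is over all maps $\chi$ from the indices $e$ to $\Lambda$, and the product is in a fixed order. The inverses exist over $K(z)$.

By Theorem 2.1, there is a basis in which $\mathcal A_n$ is triangular. Taking the $i$th diagonal entry is then a homomorphism on $\mathcal A_n$, which sends each $G_e$ to some $\chi_i(e)\in\Lambda$. Apply it to the second tensor factor. In $Y$, only the term $\chi=\chi_i$ survives, and it becomes the inverse of the image of $I-zT$. So $Z$ is sent to zero, for every $i$.

The strictly triangular elements of $\mathcal A_n$ form a nilpotent ideal. Hence $Z$ is a sum of tensors with second factor in $\mathcal J_n$, and Lemma 4.1 gives $Z^L=0$. Since $(I-zT)Y=I-Z$, we conclude that

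$$v(z)=\alpha\,Y\,(I+Z+\dots+Z^{L-1})\,\beta.\tag{2}$$

Multiply out (2), including the sums over $\chi$, over $e$, and over the intermediate states in each matrix product. The resulting terms are indexed by strings of polynomial length. Each is a product of polynomially many factors. Apart from signs and $z$, each factor is an entry of $\alpha$, $\beta$, $C_e$, $G_e$, $p_\lambda(G_e)$, or the inverse of an explicit matrix that is linear in $z$. Each term is therefore a rational function over $K$ computable in polynomial time from its index.

Take the constant Laurent coefficient of each term at $z=1$, and apply the map $\rho_{11}:K\to\mathbb Q$. Both operations are $\mathbb Q$-linear and take polynomial time. This expresses $v$ as a sum of fractions computed by a circuit, with unused indices contributing zero. Adding the term $-\theta$ gives an instance of FRACSUM.

Conversely, take an instance of FRACSUM with $|a_y|,b_y<2^r$. Let $R=2^{r+r_0}$, for a constant $r_0$ chosen below. Divide to get $R=m_yb_y+e_y$ with $0\le e_y<b_y$. Then

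$$\frac{a_y}{b_y}=\frac{a_ym_y}{R}\sum_{j\ge0}\Big(\frac{e_y}{R}\Big)^j.\tag{3}$$

Construct a 3-CNF formula with exactly one satisfying assignment for each $y$. Its variables include the bits of $e_y$ and the two's-complement bits of $a_ym_y$. Build the path of Theorem 3.2 for this formula.

By (1), linear combinations of the matrices $E_1[i]$ can act on the term for $y$ as the scalars $e_y$ and $a_ym_y/R$. Attach the first combination as a self-loop at the last node of the path. Attach the second as an edge from that node to a new end node.

The absolute values of their coefficients sum to at most $2^r$ and $2^{r+1}$, respectively. The mass is therefore $O(2^r)$, with a constant independent of $r_0$. Choose $r_0$ so that Lemma 3.1 applies with $\varepsilon=1/R$. By (3), the value minus $1/2$ is a positive multiple of $\sum_ya_y/b_y$. ∎

The fractions can have a common denominator of exponential length, so it remains to locate FRACSUM. We use binary search with modular fingerprints, as in randomized protocols for comparing long integers (Nisan 1993).

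**Lemma 4.2** *FRACSUM is PP-hard and belongs to* BPP$^{\text{PP}}$.

**Proof** Hardness holds already with $b_y=1$ and $a_y=\pm1$.

For membership, let $S$ be a sum of $M=2^m$ fractions with $|a_y|,b_y<2^r$. If $S\ne0$, then $|S|>2^{-rM}$. Put $S_j=\sum_y\lfloor2^ja_y/b_y\rfloor$, so that

$$0\le2^jS-S_j<M,\qquad 0\le S_{j+1}-2S_j\le M.$$

Let $B=2^rM$ and $h=rM+r+m+1$. Call $j$ *small* if $|S_j|\le B$. The index 0 is small. If $h$ is small, then $|S|<2^{-rM}$, so $S=0$. Otherwise, binary search finds, in polynomially many tests, a small $j$ such that $j+1$ is not small. Then $B<|S_{j+1}|\le3B$, and $S$ has the sign of $S_{j+1}$.

It suffices to work modulo a prime $p>6B$ that divides none of the nonzero integers $S_j-i$ with $0\le j\le h$ and $|i|\le B$. For such a prime, the residue of $S_j$ determines whether $j$ is small. It also determines the final integer $S_{j+1}$.

The excluded integers are exponentially many and have exponentially many bits each. Together they have only exponentially many prime factors. A random prime of sufficiently large polynomial length avoids them with high probability.

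Finally,

$$\lfloor2^ja_y/b_y\rfloor\bmod p=\lfloor(2^ja_y\bmod pb_y)/b_y\rfloor,$$

which is computable by repeated squaring. One #P query sums these residues and yields $S_j\bmod p$. ∎

Guessing a plan and then applying this algorithm gives the last entries of Table 1.

**Corollary 4.1** *If $\Gamma$ is tame, then evaluation of looping plans is in* BPP$^{\text{PP}}$ *and existence is in* MA$^{\text{PP}}$.

## 5 APPROXIMATE EVALUATION

The runs in Theorem 4.1 have constant expected length, and the hardness lies in the exact comparison with the threshold. We now ask when loops are hard even to approximate. We answer this for libraries containing look, which correspond to the fully observable setting.

A *move* is an operator together with an input tuple that it changes with positive probability. Its *jump* is the random vector $\Delta\in\mathbb Z^D$ giving the change in the number of variables holding each value.

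A nonempty set $U$ of moves is *sustainable* if the following holds for every $f\in\mathbb R^D$: if $\mathbb E[f\cdot\Delta]\ge0$ for all moves in $U$, then $f\cdot\Delta=0$ with probability one for all moves in $U$. This can be checked by linear programming.

The gap between polynomial and exponential lifetimes used below is closely related to Ajdarów's (2025) dichotomy for probabilistic vector addition systems. We give a direct proof of the form we need.

**Theorem 5.1** *Let $\Gamma$ contain* look. *If $\Gamma$ has no sustainable set, then the value of a looping plan can be approximated within additive error $\varepsilon$, with high probability, in randomized time polynomial in the input size and $1/\varepsilon$. Otherwise it is PSPACE-complete to distinguish value at least $2/3$ from value at most $1/3$.*

**Proof** Suppose no set is sustainable. By repeatedly removing one move, we can number the moves $1,\dots,q$ and choose vectors $f_1,\dots,f_q$ with two properties. First, $\mathbb E[f_i\cdot\Delta]\ge0$ for moves $i,\dots,q$. Second, $f_i\cdot\Delta\ne0$ with positive probability for move $i$. The coordinates of a jump sum to zero, so we may add a constant to each $f_i$ to make it nonnegative.

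Let $Z\in[0,O(n)]$ be the inner product of $f_i$ with the vector of counts. A step changes $Z^2$ in expectation by

$$2Z\,\mathbb E[f_i\cdot\Delta]+\mathbb E[(f_i\cdot\Delta)^2].$$

This is at least a positive constant for move $i$, at least $-O(n)$ for earlier moves, and nonnegative for all other steps. Let $N_i$ be the expected number of uses of move $i$ up to any fixed time. Then

$$N_i\le O(n^2)+O(n)(N_1+\dots+N_{i-1}).$$

The expected number of moves in an entire run is therefore $O(n^{q+1})$.

Between moves the variables are constant, and the control states form an explicit Markov chain. Linear algebra gives the probabilities that this chain next makes each possible move, ends in each possible way, or does neither. We can thus sample a run in polynomial time per move. By Markov's inequality, cutting runs off after $O(n^{q+1}/\varepsilon)$ moves loses at most $\varepsilon/2$. Averaging independent samples gives the approximation.

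Now suppose $U$ is sustainable. Let $H$ be the span of the possible jumps of its moves, and let $k$ be the largest arity in $\Gamma$. We build a register that holds one rewritable bit.

If $H=0$, choose a move in $U$ with input $s$. Its results are all rearrangements of $s$, and the register holds such a rearrangement. One step looks at the register, chooses uniformly an ordering of its variables in which they read $s$, and applies the operator in that order.

This Markov chain is invariant under permutations of the variables, which act transitively on its states. All its states are therefore recurrent. The chain can leave $s$, so the class of $s$ contains some $t\ne s$. Let $s$ and $t$ represent 0 and 1. To write, run the chain until the desired one appears.

If $H\ne0$, sustainability and compactness give a constant $\eta>0$ such that every unit vector $f\in H$ has $\mathbb E[f\cdot\Delta]\le-\eta$ for some move in $U$. All jumps have Euclidean norm at most $2k$. Fix a possible nonzero jump $w$ and a large integer $m$. The register has $5kmd$ variables and two target count vectors,

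$$z_0=(5km,\dots,5km),\qquad z_1=z_0+mw.$$

It starts at $z_0$, and it holds bit $b$ when its count vector $z$ is within distance $R=4k^2/\eta$ of $z_b$.

To write $b$, repeat the following while $\delta=\|z-z_b\|$ exceeds $R$. Put $f=(z-z_b)/\delta\in H$, and make a move in $U$ that minimizes $\mathbb E[f\cdot\Delta]$. Declare failure if $\delta>3km$. Until then every count is at least $km$, so every move is available.

The new distance is at most $\delta+f\cdot\Delta+2k^2/\delta$. Thus $\delta$ has bounded increments and drift at most $-\eta/2$. The write ends almost surely, and $e^{\lambda\delta}$ is a supermartingale for a small constant $\lambda>0$. Initially $\delta\le2km+R$, so the write fails with probability at most $e^{-\lambda(km-R)}$.

In both cases, reading and writing need only polynomially many locations, since $d$ and $k$ are constants. A one-action domain can therefore simulate a polynomial-space machine with one register per tape cell. A polynomially large $m$ keeps the total failure probability below $1/3$ over exponentially many writes. Membership in PSPACE follows from the bound for exact evaluation. ∎

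The exact and approximate boundaries differ. Take look together with the operator that changes $(0,1)$ to $(0,0)$ or $(1,1)$ with equal probability and leaves other inputs alone. Its only move has mean jump zero and nonzero possible jumps, so approximation is easy. However, $(0,1,1)$ and $(0,0,1)$ can each reach the other. With look, the algebra $\mathcal A_3$ therefore contains the elementary matrices between these two states, and the library is wild.

## 6 CONCLUSIONS

The jump from counting to polynomial space is governed by one decidable property of the operators. For tame libraries, equation (2) replaces an unbounded run by an expression of polynomial degree, so counting methods extend to looping plans. For every other library, exact evaluation simulates polynomial space.

Three questions remain. First, all tame libraries that are not inert give the same evaluation problem up to many-one reductions, but we have only placed that problem between PP and BPP$^{\text{PP}}$. Removing the random prime from Lemma 4.2 would make their looping existence problem NP$^{\text{PP}}$-complete. Second, our exact lower bounds use both goal tests $x=t$ and $x\ne t$, and we have not classified domains restricted to a single goal assignment. Third, approximate evaluation is open for wild libraries without look, where it involves the reliability of computation with noisy, partially observed memory.
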